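# Locating the Capability Ceiling without Markov States: Polynomially Instance-Optimal RL under Independent Action Effects

Claude

*Autonomous unpublished manuscript*

## Abstract

Yuan and Xie (2026) argue that reinforcement learning (RL) for language models meets a capability ceiling because it works with action histories instead of Markov states. We locate this ceiling, task by task, in finite layered environments with arbitrary stochastic transitions and arbitrary finite feedback, down to a single final reward. We assume an unlimited supply of actions whose effects are drawn independently at each state.

The ceiling is the value of controlling an explicit set of hidden states. A state joins the set once control of the earlier members lets the agent both reach it and notice what actions do there. No algorithm with $n$ episodes beats this value by more than $\varepsilon$ in expectation, even if it knows the whole task except the drawn effects. Conversely, one algorithm that knows only the size of the task comes within $\varepsilon$ of it. Its number of episodes is polynomial in $n$, $1/\varepsilon$, and the numbers of states and observations. It needs no state labels, resets, observability or coverage. The algorithm is not computationally efficient.

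## 1 Introduction

RL post-training often sharpens what a base model can already do without extending it (Yue et al., 2025). Worst-case theory agrees, tying the cost of improvement to the base model's coverage of good responses (Foster et al., 2025; Mousavi-Hosseini and Erdogdu, 2026).

Yuan and Xie (2026) attribute this ceiling to the representation. On logic puzzles, agents that see the current Markov state do far better than agents that see only their own actions. Their analysis compares two upper bounds, one with a density ratio over states and one with a ratio over histories. This leaves the underlying question open: *on a given task with given feedback, how far can any RL algorithm go?*

Once the state is hidden, the task is a partially observable Markov decision process (POMDP). Learning POMDPs takes exponentially many episodes in the worst case (Krishnamurthy et al., 2016). The main positive results assume that observations reveal enough about the state (Jin et al., 2020; Liu et al., 2022, 2023). Neither kind of result says what happens on a particular task whose only feedback is a final reward.

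We answer the question for finite layered tasks with an unlimited supply of actions whose effects are independent across states (Assumption 1). Under this assumption, our contributions are the following.

- **A ceiling for each task.** We define a value through a closure on the hidden states. Up to a small additive error, it bounds every algorithm with a given budget, including algorithms designed for that task (Theorem 1).
- **One algorithm reaches it on all tasks.** With a polynomially larger budget, a learner that knows only the size of the task attains this value up to $\varepsilon$ (Theorem 2). Knowledge of the hidden dynamics is therefore worth at most a polynomial change in the number of episodes.
- **What Markov states contribute.** Policies with a uniformly bounded state density ratio can be matched without seeing any state (Proposition 4). Explicit states remove the ceiling because they make the effects of actions noticeable. In deterministic tasks, one noisy bit per step can do the same (Proposition 5).

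All guarantees concern the number of episodes. They are polynomial in the number of states, so they address the compact-state regime of Yuan and Xie's analysis.

## 2 Preliminaries

### 2.1 States, Feedback, and Policies

The states are layered as $\mathcal S_1=\{s_1\},\mathcal S_2,\dots,\mathcal S_H,\mathcal S_{H+1}=\{\mathsf{end}\}$. Their total number is $N>H$. Observations lie in a finite set $\mathcal Y$.

Playing action $a$ at $s\in\mathcal S_h$ draws a pair $(y,s')$ from a kernel $P_s^a\in\Delta(\mathcal Y\times\mathcal S_{h+1})$. The agent sees only $y$. The reward of an episode is a known function of its observations, with values in $[0,1]$.

A policy $\pi$ maps past observations to an action. We write $J(\pi)$ for its expected reward and $d^\pi(s)$ for its probability of visiting $s$.

Prompts are modelled by a first step that ignores the action, draws a prompt and reports it. In *action-sequence learning*, all later observations are blank except the final reward. In *Markov learning*, each observation names the next state. Noisy state reports, summaries and noisy verifiers are also allowed.

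### 2.2 The Base Model and Its Actions

**Assumption 1 (Independent action effects).** The actions are $0,1,2,\dots$. Each nonterminal state $s$ has an arbitrary distribution $\Lambda_s$ over kernels. The kernels $P_s^a\sim\Lambda_s$ are drawn once, before training, independently over all pairs $(s,a)$.

An action can be read as a seed for the base model's sampler, with $\Lambda_s$ describing what that model tends to do at $s$. Reusing a seed reuses its kernel. An unused seed acts as the mean kernel $\bar P_s=\mathbb E[P_s^a]$.

The *base model* is the policy that always plays an unused action. Let $p(u,s)$ be its probability of visiting $s$ when started at $u$.

The assumption says that the name of an action carries no information beyond the base model. It excludes actions whose meaning is shared between states. Section 4 shows that it cannot simply be dropped.

A *task* consists of the states, the observations, the reward function and the laws $\Lambda_s$. The quantities $J$ and $d^\pi$ refer to the drawn kernels. Our benchmark is

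$$\mathrm{OPT}_n=\sup\ \mathbb E[\text{reward of episode } n].$$

The supremum is over all adaptive algorithms that know the task but not the drawn kernels. It covers every method that trains for $n-1$ episodes and then deploys a policy.

## 3 The States That Feedback Can Teach

### 3.1 Limits of Coverage

Consider a combination lock. The first step leads to $\mathsf{lock}_2$. For $2\le h<H$, each action at $\mathsf{lock}_h$ leads deterministically to $\mathsf{lock}_{h+1}$ or to $\mathsf{dead}_{h+1}$, as decided once by a fair coin. Dead states lead to dead states. The last step pays $1$ at $\mathsf{lock}_H$.

With only this reward as feedback, an algorithm learns nothing but failure until its first success. Hence $\mathrm{OPT}_n\le n2^{-(H-2)}$. With explicit states, the lock can be opened one step at a time.

A density ratio against the base model cannot explain this gap. At $\mathsf{lock}_H$, that ratio is $2^{H-2}$ for a successful policy whether or not the state is shown.

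### 3.2 A Didactic Example

Now add a second prompt. The first step leads to $\mathsf{lock}_2$ or $\mathsf{trail}_2$ with equal probability, and reports which. Each action at $\mathsf{trail}_h$ leads to one of

$$\mathsf{trail}_{h+1},\quad \mathsf{lock}_{h+1},\quad \mathsf{win}_{h+1},\quad \mathsf{dead}_{h+1},$$

chosen once and uniformly. Win states lead to win states. The last step pays $1$ at $\mathsf{win}_H$ and $\mathsf{lock}_H$, and $0$ elsewhere. There is no other feedback.

The base model still visits $\mathsf{lock}_H$ with probability at most $2^{-(H-2)}$ from either prompt. Yet the lock is now easy.

Actions on the trail visibly affect the reward, so the agent can learn the trail from front to back. The trail then gives access to every lock state, and the agent can learn the lock from back to front. Appendix B.4 verifies this.

Control of some states can thus make others reachable, and it can also make their effects visible. We now iterate these two steps.

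### 3.3 The Ceiling

Fix $n\ge1$ and the *batch* of actions $\{0,\dots,n\}$. For a set $F$ of nonterminal states, let $M_F$ be the environment on this batch that uses $P_s^a$ at $s\in F$ and $\bar P_s$ elsewhere. In $M_F$ the agent controls $F$, and the base model acts at all other states.

A *probe* at layer $h$ consists of a deterministic policy for the steps after $h$ and a payoff in $[-1,1]$. Both depend only on the observations from step $h$ onward. We identify a probe with its vector $v\in[-1,1]^{\mathcal Y\times\mathcal S_{h+1}}$ of expected payoffs.

For $u\in\mathcal S_h$, compute in $M_F$

$$R_u=\max_\pi d^\pi(u),\qquad Z_u=\max_{a,a'\in\{0,\dots,n\}}\ \max_{v}\ (P_u^a-P_u^{a'})\,v .$$

Here $v$ ranges over the probes of $M_F$, while $P_u^a$ and $P_u^{a'}$ are the drawn kernels even if $u\notin F$. Averaging over the kernels, define

$$\mathrm{reach}_F(u)=\mathbb E R_u,\qquad \mathrm{eff}_F(u)=\mathbb E Z_u,\qquad V_F=\mathbb E\max_\pi J_{M_F}(\pi).$$

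An episode uses each state at most once. So, for a fixed policy, averaging over a state's kernels is the same as replacing them by their mean. By Jensen's inequality, all three quantities are nondecreasing in $F$.

**Definition (Ceiling).** For $\gamma\in(0,1]$, set $F_0=\varnothing$ and

$$F_{r+1}=\{u:\ \mathrm{reach}_{F_r}(u)\ge\gamma\ \text{ and }\ \mathrm{eff}_{F_r}(u)\ge\gamma\}.$$

These sets increase, so $F_N=F_{N+1}$. The ceiling is $\mathrm{Ceil}(n,\gamma)=V_{F_N}$.

The sets $F_r$ and the ceiling depend on the task, $n$ and $\gamma$, but not on the drawn kernels.

## 4 Theoretical Analysis

Assumption 1 holds throughout, and $\varepsilon,\delta\in(0,1)$.

**Theorem 1 (No algorithm passes the ceiling).** For every task, $n$ and $\gamma$,

$$\mathrm{OPT}_n\le \mathrm{Ceil}(n,\gamma)+nN\gamma .$$

**Theorem 2 (One algorithm reaches the ceiling).** There is an algorithm that is given only $N,H,\mathcal Y$, the reward function and $n,\gamma,\varepsilon,\delta$, and has the following guarantee. On every task, it uses

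$$\mathrm{poly}(n,N,|\mathcal Y|,1/\gamma,1/\varepsilon,1/\delta)$$

episodes. With probability at least $1-\delta$ over the kernels and its own run, it returns a policy $\widehat\pi$ with

$$J(\widehat\pi)\ge \mathrm{Ceil}(n,\gamma)-\varepsilon .$$

Taking $\gamma=\varepsilon/(2nN)$ and accuracy $\varepsilon/2$ gives the main consequence.

**Corollary 3 (Polynomial instance optimality).** On every task, the same algorithm achieves $J(\widehat\pi)\ge\mathrm{OPT}_n-\varepsilon$ with probability at least $1-\delta$, using $\mathrm{poly}(n,N,|\mathcal Y|,1/\varepsilon,1/\delta)$ episodes.

The proofs are in Appendix B. The proof of Theorem 2 has three steps.

1. Independence implies that a signed combination of actions can change one hidden state's kernel while cancelling exactly at all others.
2. As a result, the learner can compete with any policy whose *states* it already covers. It never has to identify those states or those combinations.
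3. Every policy that uses only the kernels on $F_r$ is covered, on average, once $F_r$ is. Competing with these policies yields a cover of $F_{r+1}$ of the same quality, so the loss does not grow with $r$.

The first two steps also bear directly on the density ratio of Yuan and Xie, here in its supremum form.

**Proposition 4 (A bounded state ratio needs no state observations).** Fix a set of $A$ actions and $C\ge1$. With $\mathrm{poly}(A,C,N,|\mathcal Y|,1/\varepsilon,1/\delta)$ episodes, a learner can find $\widehat\pi$ such that, with probability at least $1-\delta$,

$$J(\widehat\pi)\ge J(\pi)-\varepsilon$$

for every deterministic policy $\pi$ on those actions that satisfies $d^\pi(s)\le C\,p(s_1,s)$ for all $s$.

Call a task *deterministic* if the observed prompt and the actions determine the states and the reward. In such a task, every deterministic Markov policy can be written as a policy of the prompt and the time step. So, in our model, a polynomially bounded state ratio cannot be the source of an exponential statistical advantage for Markov learning.

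The next result shows where such an advantage comes from. Let $V_{\rm all}$ be $V_F$ with every nonterminal state in $F$. It is the expected optimal value on the batch when all kernels are known. Let

$$\mathrm{diam}(u)=\mathbb E\max_{a,a'\le n}\|P_u^a-P_u^{a'}\|_1 .$$

**Proposition 5 (Noticeable effects remove the ceiling).** Let $\kappa\in(0,1]$. If $\mathrm{eff}_\varnothing(u)\ge\kappa\,\mathrm{diam}(u)$ for every nonterminal $u$, then

$$\mathrm{Ceil}(n,\gamma)\ge V_{\rm all}-2N\gamma/\kappa .$$

Explicit states give $\kappa=1$, but much weaker feedback is enough. Attach an independent fair sign to each pair $(s,a)$. Let the observation include a $\pm1$ bit whose mean is $\beta$ times that sign. Two actions have opposite signs with probability $1/2$, so $\mathrm{eff}_\varnothing(u)\ge\beta$ and we may take $\kappa=\beta/2$.

Under the base model, this bit is uniform at every state. In a deterministic task, $V_{\rm all}$ does not depend on the intermediate feedback. There, the bit is as useful as the full Markov state, up to a polynomial change in the budget that includes $1/\beta$.

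**Why independence is assumed.** Modify the lock of Section 3.1 as follows. Each action has a fair bit at each layer, and this bit is displayed at both the lock state and the dead state. The lock advances when the bit matches a fixed password.

The actions are still i.i.d., but their effects at different states are correlated. An algorithm that knows the password succeeds with constant probability after $O(\log H)$ episodes. For a uniformly random password, an algorithm that does not know it tests only one guess per episode. Corollary 3 therefore fails for this family.

## 5 Conclusion

For finite layered tasks with independent action effects, the reach of RL is described by a closure of states that can be both reached and noticed. One learner attains the value of this closure on every task, with polynomial overhead in episodes. Markov states help by enlarging the closure, and other feedback or other prompts can enlarge it too.

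We have not optimized the polynomial, and the learner searches over exponentially large sets. We do not settle small action sets, efficient computation, or whether policy-gradient methods reach the same ceiling.

# Appendix

## A Related Work

**Limits of RL post-training.** Foster et al. (2025) and Mousavi-Hosseini and Erdogdu (2026) prove worst-case barriers in terms of the base model's coverage. Krishnamurthy et al. (2025) and Li (2026) show that state coverage alone does not make policy learning polynomial in very large state spaces. Our bounds hold for each finite task separately. Section 3.2 shows that they can be far better than coverage suggests.

**Learning with hidden states.** Jin et al. (2020), Golowich et al. (2022) and Liu et al. (2022, 2023) learn POMDPs under observability or conditioning assumptions. The two examples after Proposition 5 are of this kind, and serve to illustrate the ceiling. Theorem 2 needs no such assumption. In exchange it uses Assumption 1, and it competes with what can be learned from $n$ episodes rather than with the optimal policy. Ronca et al. (2022) learn Markov abstractions with guarantees inherited from an automaton learner. Allchin (2026) studies empirically when reward teaches a hidden state.

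**Random labels and instance optimality.** Assumption 1 is a multi-state version of the infinitely many-armed bandit of Berry et al. (1997). Freund et al. (1997) combine a worst-case transition graph with random output labels. Comparing with an algorithm that knows an unlabelled copy of the instance follows Grossman et al. (2020).

**Techniques.** Alternating between prefixes and distinguishing continuations goes back to Angluin (1987) and Beimel et al. (2000). Lemma 8 is a robust form of the barycentric spanner of Awerbuch and Kleinberg (2008), and we do not claim it as new. Related forms build policy covers in Golowich et al. (2022) and Mhammedi et al. (2023). Representing histories by bounded coefficients, and adding continuations adaptively, draws on Liu and Moitra (2025) and Golowich et al. (2025). The determinant potential is standard (Abbasi-Yadkori et al., 2011). The new ingredients are the closure, the passage from state coverage to such representations through Lemma 6, and the induction that keeps the cover from degrading.

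## B Proofs

### B.1 The Learning Protocol

At layer $h$, let $P^a$ be the matrix with rows $P_s^a$ for $s\in\mathcal S_h$. Let $P^{a,y}$ be its $\mathcal S_h\times\mathcal S_{h+1}$ block for observation $y$. For a vector $\theta$ indexed by actions, write $P^\theta=\sum_a\theta(a)P^a$. Put $D=N^2|\mathcal Y|$ and $L=D+1$.

We use three lemmas, proved in Appendix B.5.

**Lemma 6 (Isolation).** Fix action sets $\mathcal A_0\subset\mathcal A$ with

$$m:=|\mathcal A|=|\mathcal A_0|+\lceil N|\mathcal A_0|^2D/\delta\rceil .$$

With probability at least $1-\delta$, the following holds for every nonterminal $u$ and all $a,a'\in\mathcal A_0$. There is $\phi=\phi_{u,a,a'}\in\mathbb R^{\mathcal A}$ with $\|\phi\|_1\le L$ such that, in the layer of $u$, row $u$ of $P^\phi$ is $P_u^a-P_u^{a'}$ and every other row is zero.

A *test* at layer $j$ is a procedure that starts at that layer and returns a payoff in $[-1,1]$. We identify it with its mean vector $w\in[-1,1]^{\mathcal S_j}$. For example, $P^av$ is a test whenever $v$ is a probe.

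A signed combination with coefficients of $\ell_1$-norm at most one can also be executed. Choose a term with probability equal to its absolute coefficient, and multiply the payoff by its sign. With the remaining probability, return zero.

Let $\mu$ be the state occupancy of a policy that the learner can run, and let $\mu_h$ be its row vector on layer $h$. A *plan* from layer $i$ to layer $j>i$ has three parts:

- a first step $\pi(\varnothing)=\theta\in\mathbb R^{\mathcal A}$ with $\|\theta\|_1\le1$;
- an action $\pi(z)\in\mathcal A_0$ for each observation string $z$ with $1\le|z|<j-i$;
- a payoff $g:\mathcal Y^{j-i}\to[-1,1]$.

Set $b(\varnothing)=\mu_i$ and $b(zy)=b(z)P^{\pi(z),y}$. The *value* of the plan for a test $w$ at layer $j$ is $\sum_{|z|=j-i}g(z)\,b(z)w$. The plan is *$C$-covered* if

$$\sum_{|z|=h-i}|b(z)(u)|\le C\mu(u)\qquad\text{for all } i<h\le j,\ u\in\mathcal S_h .$$

For an ordinary policy started at layer $1$, this says $d^\pi\le C\mu$.

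**Lemma 7 (Planning under state coverage).** Suppose the conclusion of Lemma 6 holds. Let a test $w$, a finite set of plans and $C\ge1$ be given. Using $\mathrm{poly}(N,|\mathcal Y|,m,C,1/\varepsilon,\log(1/\delta))$ episodes, the learner can choose a plan from the set. With probability at least $1-\delta$, its value is at least that of every $C$-covered plan in the set, minus $\varepsilon$.

**Lemma 8 (Robust spanner).** Let objects $x\in\mathcal X$ have features $f(x)\in[-1,1]^d$. Let $\mathcal X_0\subseteq\mathcal X$, $\xi\in(0,1)$ and $\xi'=\xi/(12d^2)$. Suppose we can:

- estimate any $f(x)$ to within $\xi'$ in each coordinate;
- for any $\|\theta\|_1\le1$, find $x\in\mathcal X$ with $\theta\cdot f(x)\ge\sup_{x'\in\mathcal X_0}\theta\cdot f(x')-\xi'$.

Then $\mathrm{poly}(d,\log(1/\xi))$ calls produce at most $d$ objects $x_l$ such that every $x\in\mathcal X_0$ satisfies

$$\Big\|f(x)-\sum_l c_lf(x_l)\Big\|_\infty\le\xi\qquad\text{for some coefficients } |c_l|\le3 .$$

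The learner does not need to know which plans are covered or which objects lie in $\mathcal X_0$.

**Parameters.** Let $\mathcal A_0$ consist of

$$k=\left\lceil \frac{4\ln(3N^2/\delta)}{\min(\gamma,\varepsilon)}\right\rceil$$

disjoint batches of $n+1$ actions. Choose $\mathcal A$ and $m$ as in Lemma 6. Then set, in order,

$$K=\frac{mD}{\delta},\quad C_1=\frac{3kN^4}{\delta},\quad \alpha=\frac{\gamma}{12H^2m^4},\quad C=\frac{2K^2C_1NH}{\alpha},\quad \xi=\frac{\gamma^2}{48mLC}.$$

**Exploration policy.** Given a list $\Psi$ of policies, choose $\psi\in\Psi$ and $t\in\{1,\dots,H\}$ uniformly. Follow $\psi$ before layer $t$, and play unused actions outside $\mathcal A$ from then on. Its occupancy $\mu$ satisfies

$$\mu(u)\ge\frac{d^\psi(u)}{H|\Psi|}\quad(\psi\in\Psi),\qquad\quad \sum_{u\in\mathcal S_h}\mu(u)\,p(u,s)\le H\mu(s). \tag{1}$$

The first bound uses $t=H$. For the second, when $s$ is in layer $h$ or later, the left side is the occupancy obtained with switching time $\min(t,h)$. The law of that time is at most $H$ times the uniform law. For earlier $s$, the left side is zero.

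**Algorithm 1.**

1. Let $\Psi$ contain one arbitrary policy on $\mathcal A_0$.
2. Repeat $N$ times:
   - Form $\mu$ from $\Psi$.
   - **Find probes.** For each $h\le H$, apply Lemma 8 to the probes at layer $h$ with actions in $\mathcal A_0$ and payoffs $\pm1$. Use the features $(\mu_hP^av)_{a\in\mathcal A}$. Call the output $E_h$.
   - **Find policies.** For each $2\le h\le H$, apply Lemma 8 to the deterministic policies on $\mathcal A_0$. Use the features $(d_h^\pi P^av)_{a\in\mathcal A,\,v\in E_h}$.
   - Replace $\Psi$ by the policies found, together with the initial policy.
3. Form $\mu$ from $\Psi$. Use Lemma 7 to maximize reward over deterministic policies on $\mathcal A_0$, with accuracy $\varepsilon/2$.

Features are estimated by sample means. Lemma 7, with parameter $C$ and accuracy $\xi'$, supplies the optimization calls of Lemma 8 as follows.

- For probes, the direction $\theta$ is the first step of a plan from $h$ to $H+1$, with $w=1$. The set $\mathcal X_0$ consists of the probes whose plan is $C$-covered for every $\theta$.
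- For policies, plan from $1$ to $h$ with $g\equiv1$ and $w=\sum_{a,v}\theta(a,v)P^av$. The set $\mathcal X_0$ consists of the $C$-covered policies.

Throughout, $|E_h|\le m$ and $|\Psi|\le Hm^2$.

### B.2 Proof of Theorem 1 and Theorem 2

**Proof of Theorem 1.** In $n$ episodes, an algorithm uses at most $n$ actions in each layer. The kernels are i.i.d. across actions and independent across layers. We may therefore rename the actions of each layer as $1,\dots,n$, in order of first use.

Let $F=F_N$, and fix the algorithm's coins. Run it in $M_F$, and let $\pi_t$ be the policy it follows in episode $t$. These policies are independent of the kernels outside $F$. The last episode of this run has expected reward at most $V_F$.

Condition on all kernels, and couple this run with the real run one episode at a time. The probability that they ever differ is at most $\sum_t\mathbb E\,\mathrm{TV}_t$. Here $\mathrm{TV}_t$ is the total variation distance between the observation laws of $\pi_t$ in the two environments.

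Fix $\pi=\pi_t$ and a payoff $g$ with $|g|\le1$. Replace the layers of $M_F$ by the real layers one at a time, starting with the first. This gives

$$\mathbb E_{\rm real}\,g-\mathbb E_{M_F}\,g=\sum_z\sum_{u\notin F}b(z)(u)\,\big(P_u^{\pi(z)}-\bar P_u\big)v_z .$$

Here $b(z)(u)$ is the real probability of observing $z$ and arriving at the nonterminal state $u$, and $v_z$ is a probe of $M_F$. Consequently,

$$2\,\mathrm{TV}_t\le\sum_{u\notin F}d^\pi(u)Z'_u,\qquad Z'_u=\max_{1\le a\le n}\max_v\,(P_u^a-\bar P_u)v .$$

Neither $\pi$ nor $Z'_u$ depends on the kernels outside $F$ in the layers before $u$. Averaging over those kernels turns $d^\pi(u)$ into its value in $M_F$, which is at most $R_u$.

Also, $Z'_u$ is at most the average of $Z_u$ over $P_u^0$, by Jensen's inequality. The variable $R_u$ does not depend on $P_u^0$. Since $R_u\le1$ and $Z_u\le2$,

$$\mathbb E[d^\pi(u)Z'_u]\le\mathbb E[R_uZ_u]\le\min\{2\,\mathrm{reach}_F(u),\ \mathrm{eff}_F(u)\}\le2\gamma .$$

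The last step uses $u\notin F_{N+1}$. Thus $\mathbb E\,\mathrm{TV}_t\le N\gamma$, and summing over the episodes proves the theorem. ∎

**Proof of Theorem 2.** We show that Algorithm 1 fails with probability at most $5\delta$. Rescaling $\delta$ then gives the statement.

*Step 1: comparators.* For each batch, each $r<N$ and each $u\in F_{r+1}$, choose in $M_{F_r}$:

- a deterministic policy attaining $R_u$;
- actions $a,a'$ and a probe with payoffs $\pm1$ attaining $Z_u$.

For each batch, also choose an optimal deterministic policy of $M_{F_N}$. Break ties by a fixed rule. There are at most $3N^2$ comparators per batch.

A policy comparator depends only on its batch's kernels on the relevant set $F_r$. A probe comparator also depends on the batch's kernels at $u$. Given those kernels, the mean of its real performance equals its performance in $M_{F_r}$.

A variable that is at most $2$ and has mean at least $\gamma$ is at least $\gamma/2$ with probability at least $\gamma/4$. A variable in $[0,1]$ is at least its mean minus $\varepsilon/2$ with probability at least $\varepsilon/2$. The batches are independent. By the choice of $k$, with probability at least $1-\delta$ both of the following hold in the real environment:

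- **(a)** For every $r<N$ and $u\in F_{r+1}$, some comparator policy for $F_r$ has $d^\pi(u)\ge\gamma/2$. Some comparator probe for $F_r$ has $(P_u^a-P_u^{a'})v\ge\gamma/2$.
- **(b)** Some comparator policy for $F_N$ has $J(\pi)\ge\mathrm{Ceil}(n,\gamma)-\varepsilon/2$.

*Step 2: the comparators are covered.* By Markov's inequality and a union bound, with probability at least $1-\delta$,

$$P_s^a\le K\bar P_s\quad\text{entrywise, for all } s \text{ and all } a\in\mathcal A. \tag{2}$$

Start each comparator policy at $s'=s_1$. Start each comparator probe at an arbitrary state $s'$ of its layer, with the first step drawn from $\bar P_{s'}$. Let $q_{s'}(s)$ and $\bar q_{s'}(s)$ be the probabilities of visiting $s$ in the real environment and in $M_{F_r}$.

The conditional mean of $q_{s'}(s)$ is $\bar q_{s'}(s)$. There are at most $3kN^4$ choices of comparator, $s'$ and $s$. So, with probability at least $1-\delta$, all of them satisfy $q_{s'}(s)\le C_1\bar q_{s'}(s)$.

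In $M_{F_r}$, split the paths to $s$ by their last controlled step. That step is bounded by (2), and all later steps use the mean kernels. Paths with no controlled step contribute at most $p(s',s)$. Hence

$$q_{s'}(s)\le C_1\Big(p(s',s)+K\sum_{u'\in F_r}p(u',s)\Big). \tag{3}$$

Now suppose that an exploration occupancy satisfies

$$\mu(u')\ge\alpha\qquad\text{for all } u'\in F_r. \tag{4}$$

By (1), $p(u',s)\le H\mu(s)/\alpha$ for $u'\in F_r$. Averaging (3) over the starting layer gives

$$\sum_{s'}\mu(s')\,q_{s'}(s)\le C_1\big(H+KNH/\alpha\big)\mu(s).$$

For a probe, replacing the first step by any $\theta$ with $\|\theta\|_1\le1$ costs at most another factor $K$, by (2). So under (4), every comparator for $F_r$ is $C$-covered, and the probes are covered for every $\theta$.

*Step 3: the cover grows.* Assume the events above and the conclusion of Lemma 6. Give all estimation and planning calls a total failure probability of $\delta$, and assume they succeed.

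We prove by induction that (4) holds after $r$ rounds. It is vacuous for $r=0$. Suppose it holds for some $r<N$, and let $u\in F_{r+1}\cap\mathcal S_h$. Since $\mu(s_1)=1$, we may assume $h\ge2$.

Take $\pi,a,a',v$ from (a), and put $\Delta=P_u^a-P_u^{a'}$. Since $\pi$ is $C$-covered, $\mu(u)\ge\gamma/(2C)$.

Apply $\phi_{u,a,a'}$ to the spanner guarantee for the covered probe $v$. Since $\mu_hP^\phi=\mu(u)\Delta$,

$$\Big|\Delta v-\sum_lc_l\,\Delta v_l\Big|\le\frac{L\xi}{\mu(u)}\le\frac\gamma4 .$$

There are at most $m$ terms, and $|c_l|\le3$. So some $\widetilde v\in E_h$ has $|\Delta\widetilde v|\ge\gamma/(12m)$.

Next apply the same $\phi$ to the spanner guarantee for the covered policy $\pi$, using the coordinates that belong to $\widetilde v$. Dividing by $|\Delta\widetilde v|$ gives

$$\Big|d^\pi(u)-\sum_lc'_l\,d^{\pi_l}(u)\Big|\le\frac{12mL\xi}{\gamma}\le\frac\gamma4 .$$

There are at most $m^2$ terms, so some policy found in this round has $d^{\pi_l}(u)\ge\gamma/(12m^2)$. By (1), the new exploration occupancy satisfies $\mu(u)\ge\gamma/(12H^2m^4)=\alpha$. This completes the induction.

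*Step 4: the final policy.* After $N$ rounds, (4) holds for $F_N$. The policy in (b) is therefore $C$-covered, and Lemma 7 gives $J(\widehat\pi)\ge\mathrm{Ceil}(n,\gamma)-\varepsilon$.

The parameters, the inverse accuracies and the number of calls are all bounded by fixed polynomials. The same is therefore true of the number of episodes. ∎

### B.3 Proof of Proposition 4 and Proposition 5

**Proof of Proposition 4.** Apply Lemma 6 with $\mathcal A_0$ equal to the given action set. Then apply Lemma 7 to all deterministic policies on $\mathcal A_0$. Use $\mu=p(s_1,\cdot)$, $i=1$, $j=H+1$ and $w=1$, with the reward as payoff. ∎

**Proof of Proposition 5.** Let $F=F_N$. Fix the kernels, and take an optimal policy of the real environment on the batch. Couple its runs in that environment and in $M_F$, step by step. They first separate at $u\notin F$ with probability at most

$$R_u\cdot\tfrac12\max_a\|P_u^a-\bar P_u\|_1 .$$

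The two factors are independent. We have $\|P_u^a-\bar P_u\|_1\le\|P_u^a-P_u^0\|_1+\|P_u^0-\bar P_u\|_1$, and $\mathbb E\|P_u^0-\bar P_u\|_1\le\mathbb E\|P_u^0-P_u^1\|_1$. So the second factor has mean at most $\mathrm{diam}(u)$, and

$$V_{\rm all}-V_F\le\sum_{u\notin F}\mathrm{reach}_F(u)\,\mathrm{diam}(u).$$

For $u\notin F$, either $\mathrm{reach}_F(u)<\gamma$, or $\kappa\,\mathrm{diam}(u)\le\mathrm{eff}_\varnothing(u)\le\mathrm{eff}_F(u)<\gamma$. Since $\mathrm{diam}(u)\le2$, each term is at most $2\gamma/\kappa$. ∎

### B.4 Illustration with the Lock and the Trail

Consider the task of Section 3.2. Let $\mathcal E$ be the event that, at every lock and trail state before layer $H$, each possible successor is chosen by some action of the batch. Then $\Pr(\mathcal E)\ge1-6H(3/4)^n$. Take $n$ large enough that this is at least $1/2$, and take $\gamma\le1/4$.

*The trail joins from the front.* On $\mathcal E$, each $\mathsf{trail}_h$ with $h<H$ has an action that surely wins and one that surely loses. So $\mathrm{eff}_\varnothing(\mathsf{trail}_h)\ge1$. If all earlier trail states lie in $F$, then $\mathsf{trail}_h$ and $\mathsf{lock}_h$ both have $\mathrm{reach}_F\ge1/4$. By induction, all these trail states lie in $F_N$.

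*The lock joins from the back.* Suppose $\mathsf{lock}_{h+1},\dots,\mathsf{lock}_{H-1}$ lie in $F_N$. On $\mathcal E$, a probe can then finish the lock from $\mathsf{lock}_{h+1}$. So $\mathrm{eff}_{F_N}(\mathsf{lock}_h)\ge1$, and $\mathsf{lock}_h\in F_N$.

On $\mathcal E$, both prompts can now be solved in $M_{F_N}$. Hence $\mathrm{Ceil}(n,\gamma)\ge1-6H(3/4)^n$. By Theorem 2, Algorithm 1 reaches value $1-\varepsilon$ with probability $1-\delta$ in $\mathrm{poly}(H,1/\varepsilon,1/\delta)$ episodes. It does so from final rewards alone, although the state density ratio is exponential.

### B.5 Proofs for Supporting Lemmas

**Proof of Lemma 6.** If $a=a'$, take $\phi=0$. Otherwise, let $X$ be the matrix $P^{a'}$ with row $u$ replaced by $P_u^a$.

By Assumption 1, $X$ and the matrices $P^{a''}$ for $a''\in\mathcal A\setminus\mathcal A_0$ are i.i.d. vectors in dimension at most $D$. Choose among them a basis of their span with maximum volume, breaking ties uniformly. By Cramer's rule, each of the vectors is a combination of this basis with coefficients in $[-1,1]$.

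By exchangeability, $X$ belongs to the basis with probability at most $D/(m-|\mathcal A_0|+1)$. If it does not, then $X=P^\theta$ for some $\|\theta\|_1\le D$. Subtracting $P^{a'}$ gives the required $\phi$. A union bound over $u,a,a'$ finishes the proof. ∎

**Proof of Lemma 7.** Assume that the set contains a $C$-covered plan, since otherwise there is nothing to prove. Let $V^\star$ be the best value of such a plan. Fix a reference action $a_0\in\mathcal A_0$, and put $B=1+NCL$.

*Certificates.* A certificate for a plan is a family $c(z)\in\mathbb R^{\mathcal A}$, indexed by strings with $|z|<j-i$, such that

$$c(\varnothing)=\theta\qquad\text{and}\qquad\sum_z\|c(z)\|_1\le B.$$

For a nonempty string $z=z_1\cdots z_l$ with $l\le j-i$, define

$$b^c(z)=\sum_{t=0}^{l-1}\mu_{i+t}\,P^{c(z_1\cdots z_t),\,z_{t+1}}\,P^{a_0,z_{t+2}}\cdots P^{a_0,z_l}.$$

For $1\le|z|<j-i$, define the residual

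$$\rho(z)=b^c(z)\big(P^{\pi(z)}-P^{a_0}\big)-\mu_{i+|z|}P^{c(z)} .$$

Its block for observation $y$ is $b^c(z)P^{\pi(z),y}-b^c(zy)$.

Let $v_z$ be the continuation of the plan after its action at $z$, followed by $w$, with the two payoffs multiplied. Like a probe, it is an executable procedure with a mean vector in $[-1,1]^{\mathcal Y\times\mathcal S_{i+|z|+1}}$. Since $b^c=b$ on strings of length one, telescoping gives

$$\text{value of the plan}=\underbrace{\sum_{|z|=j-i}g(z)\,b^c(z)w}_{\text{predicted value}}\ +\sum_{1\le|z|<j-i}\rho(z)v_z. \tag{5}$$

Every $C$-covered plan has a certificate with all residuals zero. For nonempty $z$, take

$$c(z)=\sum_{u\in\mathcal S_{i+|z|}}\frac{b(z)(u)}{\mu(u)}\,\phi_{u,\pi(z),a_0},$$

where terms with $\mu(u)=0$ are omitted, since coverage makes their numerators zero. Lemma 6 gives $\mu_{i+|z|}P^{c(z)}=b(z)(P^{\pi(z)}-P^{a_0})$. By induction, $b^c=b$ and $\rho=0$. Coverage bounds the norm of this certificate by $1+NCL$.

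*Estimation.* Consider the following experiment. Run the policy behind $\mu$ to layer $t$, play $a\in\mathcal A$, play $a_0$ until layer $h$, and then run a test $w'$. Round its payoff to $\pm1$ without bias.

The observations from layer $t$ to layer $h-1$, together with this sign, follow a time-inhomogeneous hidden Markov model with at most $N$ states per layer. Rounding the parameters of such models gives an $\ell_1$-net $\mathcal Q$ of radius $\eta/4$ with

$$\log|\mathcal Q|=O\big(HN^2|\mathcal Y|\log(HN|\mathcal Y|/\eta)\big).$$

We use the minimum-distance estimate (Devroye and Lugosi, 2001, Chapters 6–7). If a finite family $\mathcal Q$ contains a law within $\ell_1$-distance $\eta/4$ of the truth, this estimate is within $\eta$ with probability $1-\delta'$, given $O(\eta^{-2}\log(|\mathcal Q|/\delta'))$ samples.

Polynomially many episodes therefore estimate the function

$$(y_t,\dots,y_{h-1})\ \mapsto\ \mu_tP^{a,y_t}P^{a_0,y_{t+1}}\cdots P^{a_0,y_{h-1}}w'$$

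to within $\eta$ in $\ell_1$. When $t=h$, this is the single number $\mu_hw'$.

Do this for $w'=w$ and all $t,a$. The predicted values of all plans and certificates are then known to within $B\eta$.

Given a continuation $v$ at layer $h$, do the same for $w'=P^{a'}v$ and all $a'\in\mathcal A$. Substituting the estimates into $\rho(z)v$ gives numbers $\widehat\rho(z;v)$. For all plans and certificates at once,

$$\sum_{|z|=h-i}\big|\widehat\rho(z;v)-\rho(z)v\big|\le(m+1)B\eta\le2mB\eta. \tag{6}$$

The factor $m$ comes from summing over the possible values of $\pi(z)$.

*The procedure.* Keep a list of continuations for each layer, initially empty. Repeat the following for $T$ rounds.

1. Choose a plan and certificate that maximize the estimated predicted value, subject to
$$\sum_{|z|=h-i}|\widehat\rho(z;v)|\le2mB\eta$$
for each layer $h$ and each listed $v$ at that layer.
2. Draw $(z',a)$ with probability proportional to $|c(z')(a)|$. Run the policy behind $\mu$ to layer $i+|z'|$, play $a$, and play $a_0$ until layer $j$. Append the observations of these last steps to $z'$.
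3. For each prefix $z$ of the resulting string with $1\le|z|<j-i$, add $v_z$ to the list of its layer and compute its estimates.

Steps 2 and 3 are skipped if $c=0$. If step 1 is infeasible, return any plan. Otherwise, evaluate the $T$ chosen plans to within $\varepsilon/4$ and return the best.

*Analysis.* Suppose the estimates made so far are accurate. By (6), certificates with zero residuals are feasible. The chosen pair therefore has predicted value at least $V^\star-2B\eta$. It also satisfies $\sum_z|\rho(z)v|\le4mB\eta$ for each listed $v$.

Let $Q(z)$ be the probability that $z$ is a prefix of the string drawn in step 2. The definition of $b^c$ gives

$$\|\rho(z)\|_1\le2\|b^c(z)\|_1+\|c(z)\|_1\le2B\,Q(z). \tag{7}$$

The values $Q(z)$ sum to at most one over strings of any fixed length.

Put $\lambda=(\varepsilon/(32BH))^2$. For the analysis only, keep a matrix $\Sigma$ for each layer, initially $\lambda I$. Call $v$ *new* if $v^\top\Sigma^{-1}v>1$. Whenever a new $v$ is listed, add $vv^\top$ to $\Sigma$.

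Each such addition at least doubles $\det\Sigma$. In dimension $d\le N|\mathcal Y|$, the trace bound shows that $t$ additions force $2^t\le(1+t/\lambda)^d$. So at most

$$G=O\big(HN|\mathcal Y|\log(N|\mathcal Y|/\lambda)\big)$$

new continuations are ever listed.

If $v_z$ is not new, the Cauchy–Schwarz inequality gives

$$|\rho(z)v_z|\le\sqrt{\rho(z)\Sigma\rho(z)^\top}\le\sqrt\lambda\,\|\rho(z)\|_1+\sum_{v\text{ listed at this layer}}|\rho(z)v| .$$

Each list has at most $T$ entries. Set $\eta=\varepsilon/(64mBHT)$. The terms of (5) for which $v_z$ is not new then have total size at most

$$2BH\sqrt\lambda+4mBHT\eta=\varepsilon/8 .$$

Suppose the chosen plan has value below $V^\star-\varepsilon/2$. By (5), $\sum_z|\rho(z)v_z|\ge\varepsilon/4$. The strings $z$ with $v_z$ new must therefore satisfy $\sum\|\rho(z)\|_1\ge\varepsilon/8$. One layer carries at least a $1/H$ fraction of this sum. By (7), the round lists a new continuation with conditional probability at least $\varepsilon/(16BH)$.

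Take $T$ to be a large constant times $(BH/\varepsilon)(G+\log(2/\delta))$. If all estimates were accurate and all $T$ plans were this poor, at most $G$ of these trials could succeed. By a Chernoff bound, that has probability at most $\delta/2$.

Give the estimates and the final evaluations a total failure probability of $\delta/2$. Then, with probability at least $1-\delta$, the returned plan has value at least $V^\star-\varepsilon$. Since $T$ and $1/\eta$ are polynomial, so is the number of episodes. ∎

**Proof of Lemma 8.** Put $\lambda=\xi/(3d)$. Keep an invertible $d\times d$ matrix $U$, initially $\lambda I$. Each column is either a scaled coordinate vector $\lambda e_t$ or a stored feature estimate, clipped to $[-1,1]^d$.

Whenever a candidate vector $q$ has $|(U^{-1}q)_l|>2$, replace column $l$ by $q$. This more than doubles $|\det U|$. Candidates are tried in two stages, restarting after each replacement.

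First try the vectors $\lambda e_t$. If none causes a replacement, every row $r_l$ of $U^{-1}$ has $\|r_l\|_1\le2d/\lambda$.

Then optimize in the $2d$ directions $\pm\lambda r_l/(2d)$, and try the estimated features of the returned objects. If none causes a replacement, stop. Every $x\in\mathcal X_0$ now satisfies

$$|r_l\cdot f(x)|\le2+\frac{2d}{\lambda}\cdot2\xi'=3 .$$

So $f(x)$ is a combination of the columns of $U$ with coefficients of size at most $3$. Drop the columns $\lambda e_t$, and replace the estimates by the true features. This changes each coordinate by at most $3d\lambda=\xi$.

Finally, $|\det U|$ starts at $\lambda^d$ and never exceeds $d^{d/2}$. There are therefore at most $d\log_2(\sqrt d/\lambda)$ replacements. ∎
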